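# Instrument-Free Demand Identification from Purchase Dates, with a Sharp Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under quantity-based revenue management, the sale that closes a fare class is also news about demand, so purchase rates before and after the closure are not comparable. We show that purchase dates nevertheless identify the effect of a fare change on every good, without instruments, a control good or optimal pricing. Goods may be substitutes, each good in each market may have its own random arrival path, and booking limits may be unobserved and depend arbitrarily on these paths. Identification comes from the order and the parity of sales in short windows. We then determine exactly when identification is possible. With one good, two fares, $C$ seats and arrival paths whose modulus of continuity is $o(h^\alpha)$, the price effect is identified if and only if $C\ge 1+1/\alpha$. When goods do not sell out, the distribution of arrival paths, and hence counterfactual revenues, are also point identified.

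## 1 Introduction

Railways, airlines and hotels change their prices constantly, but rarely because their costs change. A fare typically rises when the seats allotted to it run out, and the allotment reflects what the firm knows about demand. The resulting price variation is abundant, and all of it is endogenous.

D'Haultfœuille, Wang, Février and Wilner (2022, hereafter DWFW) identify price elasticities in this setting by using one good as a control for another. They require that the two goods share an arrival pattern, that they are not substitutes, and that their relative price varies. They close with two questions: whether substitution can be allowed, and which assumptions could be weakened if purchase dates were observed.

We show that with purchase dates, no control good is needed. Each good may have its own arrival path in each market, and its demand may depend on all prices. On the supply side, we need an interval, such as a night, during which the reservation system applies booking limits that nobody revises. The limits may have been set with full knowledge of future demand. The proportional effect of a fare change on the demand for every good is then given by an explicit formula (Theorem 2.1).

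Arrival paths must have some regularity, and our second main result says exactly how much. With one good, two fares and $C$ seats, the price effect is identified over paths with modulus of continuity $o(h^\alpha)$ if and only if
$$C\ge 1+1/\alpha$$
(Theorem 3.1). Two seats suffice for constant paths, three for Lipschitz paths and four for paths as rough as Brownian motion. If paths are only known to be continuous, unlimited capacity suffices and no finite capacity does. Below the threshold, we construct models with different price effects and exactly the same joint distribution of all purchase dates.

We also point identify total demand when goods do not sell out (Theorem 2.2), a case in which DWFW obtain bounds, and we give a consistent estimator of the price effects. Our results are theoretical, since DWFW's data contain no purchase dates.

**Related Literature.** Empirical work on airline pricing often imposes optimality of observed prices (Williams, 2022; Aryal, Murry and Williams, 2024). Other strategies use discontinuities in a known algorithm (Cohen et al., 2016) or delays in managers' responses (Garcia, Tolvanen and Wagner, 2022). Regression discontinuity in time (Hausman and Rapson, 2018) may seem the natural way to use purchase dates, but it fails when a purchase triggers the price change. One of our two identities, for goods that share a booking limit, is a local version of DWFW's comparison of relative sales. The other recovers the effect on total sales, which that comparison removes.

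Our problem is a case of separating state dependence from heterogeneity (Feller, 1943; Heckman and Borjas, 1980). Honoré (1993) and Abbring, Chiappori and Pinquet (2003) study repeated events when heterogeneity is constant over time. The idea of reading a causal effect from events that occur close together appears in Abbring and van den Berg (2003). With time-varying heterogeneity, Hawkes (1971) showed that second moments cannot always separate the two mechanisms. Recent work characterizes the stationary linear Hawkes processes that are Cox processes (arXiv:2612.26908) and separates a particular pair of models through higher-order information (Jung and Lee, 2026). We borrow from high-frequency statistics the idea that high powers of increments eliminate continuous paths (Aït-Sahalia and Jacod, 2009), though here the path is latent and is seen only through a few sales. To our knowledge, the parity identity and the capacity threshold are new.

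Section 2 develops the identification strategy, Section 3 establishes the threshold and Section 4 concludes. The appendix treats estimation and contains the proofs.

## 2 A strategy based on purchase dates

### 2.1 Intuition

Consider one good, purchased at rate $\lambda(t)D(p)$, where the arrival path $\lambda$ is random across markets. The first sale moves the fare from $p$ to $p'$. We seek $\rho=D(p)/D(p')$.

Suppose first that $\lambda$ is constant over time and gamma distributed with shape $\kappa$. The purchase rate just after a first sale, divided by the rate in markets with no sale yet, equals $(1+1/\kappa)/\rho$. The bias arises because a sale selects markets with high demand, and it does not shrink with the bandwidth.

If $\lambda$ may jump, no method works. Take $\lambda\equiv1$ and $D(p)=1$, and fix $c>1$. In an alternative model, divide $D(p')$ by $c$ and let the path be $c\,\mathbf 1\{t\ge\sigma\}$, where $\sigma=0$ with probability $1/c$ and $\sigma$ is standard exponential otherwise. The date of the first sale then has Laplace transform
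$$\Big(\frac1c+\frac{1-1/c}{1+u}\Big)\frac{c}{c+u}=\frac1{1+u},$$
as in the original model, and later sales occur at the same rate in both. Yet the alternative path is almost surely continuous when the fare changes.

Now let $\lambda$ be Lipschitz, and consider a market with no sale before $t$. The density of exactly two sales in $(t,t+2h]$, at dates $s_1<s_2$, is proportional to
$$\lambda(s_1)\lambda(s_2)\exp\Big\{-\big(D(p)-D(p')\big)\int_t^{s_1}\lambda\Big\}.$$
Score $+1$ if the two sales fall in the same half of the window and $-1$ otherwise. The factor $\lambda(s_1)\lambda(s_2)$ contributes half the squared difference between the integrals of $\lambda$ over the two halves, which is $O(h^4)$. The exponential contributes a term of order $h^3$, proportional to $(D(p)-D(p'))\lambda(t)^3$. The same unknown $\lambda(t)^3$ governs the probability of three sales, so it cancels in a ratio:
$$\rho=1-4\lim_{h\to0}\frac{\Pr(\text{two sales, same half})-\Pr(\text{two sales, different halves})}{\Pr(\text{at least three sales})}.$$
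With $k$ sales, the square becomes a $k$-th power, which accommodates rougher paths.

### 2.2 Setup and assumptions

A market has $J\ge1$ goods, sold over $[0,1]$. Let $N_j(t)$ count the sales of good $j$ up to $t$, let $N=(N_1,\dots,N_J)$, and let $e_j$ be the $j$-th unit vector. No two sales are simultaneous. The price vector $P_t$ takes values in a finite set $\mathcal P$ and is predictable for a filtration $(\mathcal F_t)$ to which $N$ is adapted. We observe many markets, so the distribution of $(N,P)$ is taken as known.

For a path $x$, let $w_x(h)=\sup_{|s-t|\le h}|x(s)-x(t)|$. For $\alpha\in[0,1]$, we call $x$ *$\alpha$-smooth* if $w_x(h)=o(h^\alpha)$ as $h\to0$, and we write
$$\|x\|_\alpha=\sup|x|+\sup_{0<h\le1}h^{-\alpha}w_x(h).$$
Thus 0-smooth means continuous and 1-smooth means constant. Lipschitz paths are $1/2$-smooth, and Brownian paths are $1/3$-smooth.

**Assumption 1 (Demand).**

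1. $N_j$ has $(\mathcal F_t)$-intensity $\lambda_j(t)D_j(P_t)$. The functions $D_j:\mathcal P\to[0,\infty)$ are nonrandom. The path $\lambda=(\lambda_1,\dots,\lambda_J)$ is $\mathcal F_0$-measurable, continuous and strictly positive.
2. For a known integer $k\ge1$, $\lambda$ is $1/k$-smooth and $\mathbb E\|\lambda\|_{1/k}^{k+2}<\infty$.

DWFW's demand model is the case $\lambda_j(t)=\xi_js(t)$ and $D_j(p)=p_j^{-\varepsilon_j}$ of the first part. We leave the joint distribution of the $J$ paths free, and let $D_j$ depend on all prices. A sold-out good has price $\infty$ and $D_j=0$. We call $p$ *open* if $D_j(p)>0$ for all $j$.

**Assumption 2 (Booking limits).** The goods are partitioned into known pools. On a known interval $I=(t_0,t_1]$, we have $P_t=S(N(t-))$, where the schedule $S:\mathbb N^J\to\mathcal P$ is $\mathcal F_{t_0}$-measurable. Under $S$, the prices of each pool depend only on the total sales of that pool.

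The trains studied by DWFW form a single pool, since fare classes close simultaneously for all destinations. Competing flights with their own booking limits form separate pools. The schedule is unobserved, and may depend in any way on $\lambda$ and on earlier sales.

Assumption 2 is not nested with DWFW's condition on the timing of price changes, and it cannot simply be dropped. For example, let $\lambda$ be constant and equal to 1 or 2 with equal probabilities, and let $D(p_0)=1$, $D(p_1)=1/2$ and $D(p_2)=1/16$. The seller starts at $p_0$. If $\lambda=x$ and the first sale occurs at $t$, she moves permanently to $p_x$ with probability $e^{xt}/(4x)$, and otherwise keeps $p_0$. Each move then has density $1/8$ in $t$. The data have the same distribution if she moves to $p_{3-x}$ instead, with $D(p_1)=1/4$ and $D(p_2)=1/8$. Bonhomme, Dano and Graham (2023) discuss related failures under feedback in panel data.

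### 2.3 Identification results

#### 2.3.1 Own- and cross-price effects

Fix a pool $\mathcal G$, a good $j\in\mathcal G$, and open price vectors $p\ne p'$ that differ only on $\mathcal G$. The parameters of interest are
$$\rho_l=D_l(p)/D_l(p'),\qquad l=1,\dots,J.$$
Fix $b\in\{1,\dots,k\}$. For $t\in[t_0,t_1)$ and $l\neq j$, define
$$\begin{aligned}
E_t&=\{S(N(t)+re_j)=p\text{ for }0\le r<b,\ \ S(N(t)+re_j)=p'\text{ for }b\le r\le k\},\\
E'_{lt}&=\{S(N(t))=p,\ \ S(N(t)+e_j)=p',\ \ S(N(t)+e_l)=p^{(l)}\},
\end{aligned}$$
where $p^{(l)}=p'$ if $l\in\mathcal G$ and $p^{(l)}=p$ otherwise. On $E_t$, the next $k+1$ seats of the pool straddle exactly one fare change. On $E'_{lt}$, the next sale in the pool triggers that change.

For the window $(t,t+2h]\subset I$, let
$$\begin{aligned}
A(h)&=\mathbb E\big[(-1)^{N_j(t+h)-N_j(t)}\,\mathbf 1\{E_t,\ N(t+2h)-N(t)=ke_j\}\big],\\
B_l(h)&=\Pr(E_t,\text{ the first }k+1\text{ sales in the window are of goods }j,\dots,j,l),\\
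U_l(h)&=\Pr(E'_{lt},\text{ the first two sales in the window are of goods }l,j),\\
V_l(h)&=\Pr(E'_{lt},\text{ the first two sales in the window are of goods }j,l).
\end{aligned}$$
Here $B_l(h)$ is defined for all $l$, including $j$. These quantities are identified although $S$ is unobserved. The prices posted around $k$ sales of good $j$ reveal whether $E_t$ holds. Because each pool's prices depend only on its own total, either order of the two sales reveals whether $E'_{lt}$ holds.

**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold and that, for some $t\in[t_0,t_1)$, the events $E_t$ and $E'_{lt}$, $l\ne j$, have positive probability. Then the limits*
$$A=\lim_{h\to0}\frac{A(h)}{h^{k+1}},\qquad B_l=\lim_{h\to0}\frac{B_l(h)}{h^{k+1}}>0,\qquad \omega_l=\lim_{h\to0}\frac{U_l(h)}{V_l(h)}$$
*exist and satisfy*
$$\sum_{l=1}^JB_l(\rho_l-1)=\frac{(-1)^b2^k}{\binom{k-1}{b-1}}A,\tag{1}$$
$$\omega_l=\rho_l/\rho_j\ \text{ if }l\in\mathcal G,\qquad \omega_l=\rho_l\ \text{ if }l\notin\mathcal G.\tag{2}$$
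*Hence $\rho_1,\dots,\rho_J$ are identified. With $\omega_j=1$,*
$$\rho_j=\frac{(-1)^b2^kA\big/\binom{k-1}{b-1}+\sum_lB_l-\sum_{l\notin\mathcal G}\omega_lB_l}{\sum_{l\in\mathcal G}\omega_lB_l}.\tag{3}$$

We draw three consequences. First, by chaining fare changes, each $D_l$ is identified up to scale on any set of price vectors connected by changes that the theorem covers. If $D_l(p)=\prod_ip_i^{-\varepsilon_{li}}$, the whole matrix $(\varepsilon_{li})$ is identified once the corresponding vectors $\ln p'-\ln p$ span $\mathbb R^J$. For two goods this is the analogue of DWFW's non-collinearity condition, and it now yields four elasticities. Without substitution, no relative price variation is needed.

Second, the proof uses Assumption 1 only on $I$, and only needs $\lambda$ to be $\mathcal F_{t_0}$-measurable. Elasticities may therefore differ from one interval to the next, and arrivals in $I$ may respond to prices posted before $I$.

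Third, the model is overidentified, since $t$, $b$ and $j$ can be varied.

#### 2.3.2 Total demand and counterfactuals

Once price effects are known, each sale can be reweighted to remove them. The next result holds for any pricing policy.

**Theorem 2.2.** *Suppose that Assumption 1.1 holds and that every $p\in\mathcal P$ is open. For measurable functions $u_j$ with $0\le u_j\le\min_pD_j(p)$,*
$$\mathbb E\prod_j\ \prod_{s:\,\Delta N_j(s)=1}\Big(1-\frac{u_j(s)}{D_j(P_s)}\Big)=\mathbb E\exp\Big(-\sum_j\int_0^1u_j\lambda_j\Big).\tag{4}$$
*If each $D_j$ is identified after normalizing its scale, so is the distribution of $\lambda$. Given $D$, the distribution of $(\int_0^1\lambda_j)_{j\le J}$ is identified from the numbers of sales at each price vector, without purchase dates.*

This identifies the distribution of revenue under any counterfactual policy based on $\lambda$ and past sales, including policies subject to a capacity constraint. The last statement applies to DWFW's uncensored model with a finite price grid. Conditionally on market characteristics, it identifies the distribution of $(\xi_a,\xi_b)$ without a parametric assumption, and so replaces the bounds in their Theorem 2.3 by a point. It does not cover data in which trains sell out.

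## 3 How many seats are needed?

Theorem 2.1 uses more seats when arrival paths are rougher. We now show that every method must do so.

Consider one good with capacity $C\in\{2,3,\dots,\infty\}$. The first $b$ seats are sold at one fare and the others at a second, where $1\le b<C$ is known. After normalization, the purchase intensity is $\lambda(t)d_{N(t-)}$, with
$$d_r=\rho\ \ (r<b),\qquad d_r=1\ \ (b\le r<C),\qquad d_C=0\text{ if }C<\infty.\tag{5}$$
Let $\mathcal L_\alpha$ be the set of distributions of positive $\alpha$-smooth paths under which $\|\lambda\|_\alpha$ has moments of all orders. We say that $\rho$ is *identified over $\mathcal L_\alpha$* if no two pairs $(\rho,\mu),(\rho',\mu')\in(0,\infty)\times\mathcal L_\alpha$ with $\rho\ne\rho'$ generate the same distribution of $N$.

**Theorem 3.1.** *Let $\alpha\in[0,1]$, with $1/0=\infty$. In model (5), $\rho$ is identified over $\mathcal L_\alpha$ if and only if $C\ge1+1/\alpha$.*

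Necessity follows from a stronger result, which allows a different fare for each seat. For $d=(d_0,\dots,d_{C-1})\in(0,\infty)^C$, let
$$a(d)=\sum_{r=0}^{C-1}(-1)^r\binom Crd_r.$$

**Theorem 3.2.** *Suppose that $2\le C<\infty$, $\alpha(C-1)<1$ and $a(d)\ne0$. Let $\mu_0$ be any distribution of positive paths with bounded support in $\mathcal C^2[0,1]$, and let $\epsilon>0$. For every $d'$ close enough to $d$, there exist $\mu,\mu'\in\mathcal L_\alpha$, both within $\epsilon$ of $\mu_0$ in total variation, such that $(d,\mu)$ and $(d',\mu')$ generate the same distribution of $N$.*

Below the threshold, a small share of markets with rough arrival paths can thus conceal a small change in the demand curve, in any direction. The equivalence is exact. Since $a(1,\dots,1)=(-1)^{C+1}\neq0$, the data may not even reveal whether consumers respond to prices at all.

The threshold has a geometric explanation. Price effects create kinks in the joint density of purchase dates, along the sets where several dates coincide. A mixture of paths with Hölder exponent $\theta$ can imitate a kink involving $n$ dates if $n\theta<1$. The kink involving all $C$ dates is proportional to a moment of $\lambda$ of order $C+1$. With only $C$ seats, the data do not measure that moment separately, so it can be adjusted to match. The highest informative kink therefore involves $C-1$ dates.

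## 4 Conclusion

Under booking limits, purchase dates can replace both an instrument and a control good. They identify own- and cross-price effects when each good has its own random arrival path, and the regularity required of that path is inversely related to the number of seats.

Two problems remain open. We do not know whether the rate in Appendix A, which is slow, is optimal. We also have not characterized the identified set of counterfactual revenues when goods sell out.

## References

Abbring, J., P.-A. Chiappori and J. Pinquet (2003). Moral hazard and dynamic insurance data. *Journal of the European Economic Association* 1.

Abbring, J. and G. van den Berg (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* 71.

Aït-Sahalia, Y. and J. Jacod (2009). Testing for jumps in a discretely observed process. *Annals of Statistics* 37.

Aryal, G., C. Murry and J. Williams (2024). Price discrimination in international airline markets. *Review of Economic Studies* 91.

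Bonhomme, S., K. Dano and B. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. *SERIEs* 14.

Cohen, P., R. Hahn, J. Hall, S. Levitt and R. Metcalfe (2016). Using big data to estimate consumer surplus: The case of Uber. NBER Working Paper 22627.

D'Haultfœuille, X., A. Wang, P. Février and L. Wilner (2022). Instrument-free demand estimation using relative prices variation, with an application to railway transportation. arXiv:2206.04424, revised version.

Feller, W. (1943). On a general class of "contagious" distributions. *Annals of Mathematical Statistics* 14.

Garcia, D., J. Tolvanen and A. Wagner (2022). Demand estimation using managerial responses to automated price recommendations. *Management Science* 68.

Hausman, C. and D. Rapson (2018). Regression discontinuity in time: Considerations for empirical applications. *Annual Review of Resource Economics* 10.

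Hawkes, A. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.

Heckman, J. and G. Borjas (1980). Does unemployment cause future unemployment? *Economica* 47.

Honoré, B. (1993). Identification results for duration models with multiple spells. *Review of Economic Studies* 60.

Jacod, J. (1975). Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 31.

Jung, J. and K. Lee (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

*When is a Hawkes process a Cox process?* (2026). arXiv:2612.26908.

Williams, K. (2022). The welfare effects of dynamic pricing: Evidence from airline markets. *Econometrica* 90.

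# Appendix

## A Estimation

Suppose that we observe $M$ i.i.d. markets. Cut $I$ into windows of length $2h$. Replace $A(h)$, $B_l(h)$, $U_l(h)$ and $V_l(h)$ by their sample analogues, summed over windows. Substituting in (2) and (3), where the powers of $h$ cancel, defines $\hat\rho_l$.

**Theorem A.1.** *In addition to the conditions of Theorem 2.1, suppose that $\mathbb E\|\lambda\|_\theta^{k+2}<\infty$ for some $\theta\in(1/k,1]$, and that the change from $p$ to $p'$ occurs at most once in $I$. Let $\beta=\min(\theta,k\theta-1)$ and $h\asymp M^{-1/(2\beta+k+1)}$. Then, for all $l$,*
$$\hat\rho_l-\rho_l=O_P\big(M^{-\beta/(2\beta+k+1)}\big).$$

The condition on fare changes holds when fares only increase. For Lipschitz paths and $k=2$, the rate is $M^{-1/5}$.

## B Proofs

### B.1 Theorem 2.1

Let $L=\sup|\lambda|$ and $w=w_\lambda(2h)$. The constants in $O(\cdot)$ below depend only on $k$, $J$ and $D$.

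On the window, the intensity is an $\mathcal F_t$-measurable function of the date and the current counts. An intensity determines the distribution of a point process given the initial information (Jacod, 1975). Hence, given $\mathcal F_t$, $N$ is the Markov counting process with these rates. The conditional density that the first $n$ sales are of goods $j_1,\dots,j_n$, at dates $s_1<\dots<s_n$, is
$$\prod_{r=1}^n\lambda_{j_r}(s_r)D_{j_r}(p^{r-1})\ \exp\Big(-\sum_{r=0}^{n-1}\int_{s_r}^{s_{r+1}}q_r\Big),\tag{6}$$
where $s_0=t$, $p^r=S(N(t)+e_{j_1}+\dots+e_{j_r})$ and $q_r(s)=\sum_l\lambda_l(s)D_l(p^r)$. Requiring no further sale in the window adds a term $r=n$ to the exponent, with $s_{n+1}=t+2h$.

*Step 1: unsigned probabilities.* The integral of (6) over the window is
$$\frac{(2h)^n}{n!}\prod_{r=1}^n\lambda_{j_r}(t)D_{j_r}(p^{r-1})+O\big(h^nL^{n-1}w+h^{n+1}L^{n+1}\big).\tag{7}$$
For $n\le k+1$, the remainder has expectation $o(h^n)$ by Assumption 1.2. Let $Z=\mathbf 1_{E_t}\lambda_j(t)^kD_j(p)^bD_j(p')^{k-b}$. Taking $n=k+1$ gives
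$$B_l=\frac{2^{k+1}}{(k+1)!}\,\mathbb E[Z\lambda_l(t)]\,D_l(p')>0.\tag{8}$$
Taking $n=2$, and writing $m_l=2\,\mathbb E[\mathbf 1_{E'_{lt}}\lambda_j(t)\lambda_l(t)]>0$, gives
$$U_l(h)/h^2\to m_lD_l(p)D_j(p^{(l)}),\qquad V_l(h)/h^2\to m_lD_j(p)D_l(p').$$
This proves (2).

*Step 2: the signed probability.* Let $\psi=-1$ on $(0,1]$ and $\psi=1$ on $(1,2]$. Put $s_r=t+hu_r$, with $u_0=0$ and $u_{k+1}=2$, and let $\Sigma=\{0<u_1<\dots<u_k<2\}$. On $E_t$, the conditional expectation of the variable defining $A(h)$ is
$$h^kD_j(p)^bD_j(p')^{k-b}\int_\Sigma\prod_{r=1}^k\psi(u_r)\lambda_j(s_r)\,e^{-Q}\,du,\qquad Q=\sum_{r=0}^k\int_{s_r}^{s_{r+1}}q_r.$$
Since $Q\ge0$, we have $e^{-Q}=1-Q+O(h^2L^2)$. The constant term has a symmetric integrand, so its integral over $\Sigma$ equals
$$\frac1{k!}\Big(\int_0^2\psi(u)\lambda_j(t+hu)\,du\Big)^k=O(w^k).$$
In the linear term, replace $\lambda$ by $\lambda(t)$, at a cost of $O(hL^kw)$. That term becomes $-h\lambda_j(t)^k\sum_{r=0}^kq_r(t)I_r$, where
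$$I_r=\int_\Sigma(u_{r+1}-u_r)\prod_{i=1}^k\psi(u_i)\,du.$$
Write $u_{r+1}-u_r=\int_0^2\mathbf 1\{u_r<v<u_{r+1}\}dv$, and note that $-\int_0^v\psi=\int_v^2\psi=\min(v,2-v)$. Integrating separately over the $r$ variables below $v$ and the $k-r$ variables above it,
$$I_r=\frac{(-1)^r}{r!(k-r)!}\int_0^2\min(v,2-v)^k\,dv=\frac{2(-1)^r}{(k+1)!}\binom kr.$$
On $E_t$, we have $p^r=p$ for $r<b$ and $p^r=p'$ for $b\le r\le k$. Therefore
$$\sum_{r=0}^k(-1)^r\binom krD_l(p^r)=(-1)^{b-1}\binom{k-1}{b-1}\big(D_l(p)-D_l(p')\big).$$
Collecting terms,
$$\frac{A(h)}{h^{k+1}}=\frac{2(-1)^b}{(k+1)!}\binom{k-1}{b-1}\sum_l\mathbb E[Z\lambda_l(t)]\big(D_l(p)-D_l(p')\big)+O\Big(\mathbb E\Big[\frac{w^k}h+L^kw+hL^{k+2}\Big]\Big).\tag{9}$$
Now $w^k/h\to0$ almost surely, and $w^k/h\le2\|\lambda\|_{1/k}^k$. The remainder thus vanishes by dominated convergence. Comparing (9) with (8) proves (1). Substituting (2) in (1) gives (3), whose denominator is positive. ∎

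### B.2 Theorem 2.2

We use the standard exponential martingale. Let $Y_t$ be the product in (4) over sales up to $t$, multiplied by $\exp(\sum_j\int_0^tu_j\lambda_j)$. Then
$$dY_t=-Y_{t-}\sum_j\frac{u_j(t)}{D_j(P_t)}\big(dN_j(t)-\lambda_j(t)D_j(P_t)\,dt\big).$$
So $Y$ is a local martingale, bounded by a finite $\mathcal F_0$-measurable variable. Hence $\mathbb E[Y_1\mid\mathcal F_0]=1$, which gives (4).

With step functions $u_j$, (4) identifies the joint Laplace transform of the integrals of the $\lambda_j$ over finitely many disjoint intervals, on a set with nonempty interior. By analyticity, this determines their joint distribution. By continuity of the paths, these distributions determine that of $\lambda$. With constant $u_j$, the left side of (4) involves only the numbers of sales at each price vector. ∎

### B.3 Theorem 3.1

Suppose that $1+1/\alpha\le C<\infty$, and let $k=C-1$. Then $\alpha\ge1/k$, so Assumption 1.2 holds. Assumption 2 holds with $I=(0,1]$, and $E_0$ has probability one. Theorem 2.1 identifies $\rho$.

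Suppose that $C=\infty$, and let $T$ be the date of the $b$-th sale, with $T=\infty$ if there is none. The sales after $T$ form a Cox process directed by the measure $\lambda(t)\mathbf 1\{t>T\}dt$. The distribution of a Cox process determines that of its directing measure (Kallenberg, 2002, Chapter 12). Since $\lambda$ is positive and continuous, this measure determines $\mathbf 1\{T<1\}/\lambda(T)$. By the definition of an intensity,
$$\mathbb E\Big[\frac{\mathbf 1\{T<1\}}{\lambda(T)}\Big]=\mathbb E\int_0^1\frac{\mathbf 1\{N(t-)=b-1\}}{\lambda(t)}\,dN(t)=\rho\int_0^1\Pr(N(t)=b-1)\,dt.$$
The last integral is positive and identified, so $\rho$ is identified.

Finally, suppose that $C<1+1/\alpha$, so that $C$ is finite and $\alpha(C-1)<1$. In model (5), $a(d)$ is affine in $\rho$ and nonzero at $\rho=1$. It thus vanishes for at most one $\rho$. At every other value, Theorem 3.2 provides an observationally equivalent pair with $\rho'\ne\rho$. ∎

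### B.4 Theorem 3.2

We encode the distribution of the data as the mean of a vector $\Phi_d(\lambda)$ in a Banach space. We show that signed mixtures of paths generate the whole space, and then remove the negative weights.

#### B.4.1 Two key lemmas

Fix $\theta$ with $\alpha<\theta<1/(C-1)$, so that $\theta<1$. Write $\langle m\rangle=1+|m|$ and $\chi_m(t)=e^{\mathrm imt}$. Let $W_n$ be the space of functions on $[0,1]^n$ of the form
$$F(t)=\sum_{m\in\mathbb Z^n}c_m\prod_i\chi_{m_i}(t_i),\qquad\text{with}\quad\|F\|=\inf\sum_m|c_m|\prod_i\langle m_i\rangle^\theta<\infty.$$
The infimum is over all such representations. We use three elementary facts.

- $W_n$ is a quotient of a weighted $\ell^1$ convolution algebra. It is thus a separable commutative Banach algebra, and $\sup|F|\le\|F\|$.
- The norm does not increase under permutation of variables, addition of dummy variables, or restriction to the diagonal, $F^\Delta(t)=F(t,\dots,t)$.
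- $\mathcal C^2[0,1]$ embeds continuously in $W_1$, by periodic extension. Also $\|x\|_\theta\le3\|x\|$ for $x\in W_1$, so elements of $W_1$ are $\alpha$-smooth.

Define
$$K_ng(t_1,\dots,t_n)=\int_0^{\min_it_i}g(\sigma)\,d\sigma.$$
Below, $c$ denotes constants that may change from line to line.

**Lemma B.1.** *(i) For $n\le C-1$, the map $K_n:W_1\to W_n$ is bounded. (ii) The bilinear map*
$$R(F,g)=F\cdot K_Cg-K_C(gF^\Delta)$$
*is bounded from $W_C\times W_1$ to $W_C$.*

*Proof.* For bounded $2\pi$-periodic functions $H_1,\dots,H_n$ and $q\in\mathbb Z$, consider
$$G(t)=\int_0^1\chi_q(\sigma)\prod_{i=1}^nH_i(t_i-\sigma)\,d\sigma.$$
This function is continuous and periodic on $\mathbb R^n$. Its Fourier coefficient at $m$ is at most $c\langle q-\sum_im_i\rangle^{-1}\prod_i|\hat H_i(m_i)|$ in modulus. The sequence $\langle\cdot\rangle^{-1}$ lies in $\ell^\gamma$ for every $\gamma>1$. Young's convolution inequality therefore gives, uniformly in $q$,
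$$\|G\|\le c\prod_i\big\|\langle\cdot\rangle^\theta\hat H_i\big\|_{\ell^{\gamma_i}}\qquad\text{whenever }\gamma_i>1\text{ and }\sum_i(1-1/\gamma_i)<1.\tag{10}$$

Let $H$ be the $2\pi$-periodic function equal to $0$ on $[-1,0)$ and to $1$ on $[0,1]$, and decreasing linearly to $0$ on $[1,2\pi-1]$. Then $H(t-\sigma)=\mathbf 1\{\sigma\le t\}$ on $[0,1]^2$. Integration by parts gives $\hat H(m)=(2\pi\mathrm im)^{-1}+O(m^{-2})$ for $m\neq 0$. Hence $\langle\cdot\rangle^\theta\hat H\in\ell^\gamma$ if $1-1/\gamma>\theta$. Choose $\gamma$ with $\theta<1-1/\gamma<1/(C-1)$.

With all $H_i=H$, (10) bounds $\|K_n\chi_q\|$ uniformly in $q$ for $n\le C-1$. Expanding $g$ in exponentials proves (i).

For (ii), the function $(\chi_r-1)H$ has Fourier coefficients $\hat H(m-r)-\hat H(m)$. We claim that, for every $\gamma'>1$,
$$\big\|\langle\cdot\rangle^\theta\big(\hat H(\cdot-r)-\hat H\big)\big\|_{\ell^{\gamma'}}\le c\langle r\rangle^\theta.\tag{11}$$
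This is trivial for $r=0$, so let $r\ne0$. On $|m|\le2|r|$, bound the weight by $c\langle r\rangle^\theta$ and use $\hat H\in\ell^{\gamma'}$. On $|m|>2|r|$, the difference is $O(|r|/m^2)$, and $|r|\sum_{|m|>2|r|}|m|^{\theta-2}\le c|r|^\theta$. This proves (11).

Now let
$$R_i(r,q)=\chi_r(t_i)K_C\chi_q-K_C\chi_{q+r}=\int_0^1\chi_{q+r}(\sigma)\big(\chi_r(t_i-\sigma)-1\big)\prod_{l=1}^CH(t_l-\sigma)\,d\sigma.$$
Apply (10) with exponent $\gamma$ for the $C-1$ factors $l\ne i$, and with $\gamma'$ close to 1 for the factor $(\chi_r-1)H$. By (11), $\|R_i(r,q)\|\le c\langle r\rangle^\theta$. For $F=\prod_i\chi_{m_i}(t_i)$, telescoping gives
$$R(F,\chi_q)=\sum_{i=1}^CR_i(m_i,\,q+m_1+\dots+m_{i-1})\prod_{l>i}\chi_{m_l}(t_l).$$
The norm of this sum is at most $c\prod_i\langle m_i\rangle^\theta$. Expanding $F$ and $g$ in exponentials proves (ii). ∎

Let $W_n^s$ be the real Banach space of real symmetric functions in $W_n$, and let
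$$X=\mathbb R\times W_1^s\times\dots\times W_C^s\times W_1^s,$$
with the sum norm and with coordinates numbered $0,\dots,C+1$. Let $\mathcal B=\{x\in W_1^s:\|x-1\|\le1/2\}$. Its elements take values in $[1/2,3/2]$. Writing $x^{\otimes n}(t)=\prod_{i\le n}x(t_i)$, define
$$\Psi(x)=\big(1,\,x,\,x^{\otimes2},\dots,x^{\otimes C},\,x^{C+1}\big)\in X.$$
The last coordinate is an ordinary power. We write $|\nu|$ for the total variation norm of a measure $\nu$.

**Lemma B.2.** *There is a constant $c_0$ such that every $y\in X$ equals $\int\Psi\,d\nu$ for a countably supported signed measure $\nu$ on $\mathcal B$ with $|\nu|\le c_0\|y\|$.*

*Proof.* Any $g\in W_1^s$ is the diagonal restriction of $(C+1)^{-1}\sum_ig(t_i)\in W_{C+1}^s$, whose norm is at most $\|g\|$. It thus suffices to prove the result for $\Psi^+(x)=(x^{\otimes n})_{n=0}^{C+1}$, and for $y$ with a single nonzero coordinate $F$, in position $n$.

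Take $\phi_1,\dots,\phi_n\in W_1^s$ of norm at most one. The map
$$(z_0,\dots,z_n)\mapsto\Psi^+\Big(z_0+\sum_{i=1}^nz_i\phi_i\Big)$$
is a polynomial of degree at most $C+1$. Its coefficient on the monomial $z_1\cdots z_n$ is $n!\,\mathrm{Sym}(\phi_1\otimes\dots\otimes\phi_n)$ in position $n$ and zero elsewhere, where Sym averages over permutations. By Lagrange interpolation, this coefficient is a linear combination of the values of the polynomial on a fixed finite grid inside $\{|z_0-1|+\sum_{i\ge1}|z_i|\le1/2\}$. The weights do not depend on the $\phi_i$, and the corresponding paths lie in $\mathcal B$. This also covers $n=0$.

For $n\ge1$, take a representation of $F$, expand it in sines and cosines, take real parts and symmetrize. This gives
$$F=\sum_v\zeta_v\,\mathrm{Sym}(\phi_{v1}\otimes\dots\otimes\phi_{vn}),\qquad\sum_v|\zeta_v|\le2^{n+1}\|F\|,$$
where each $\phi_{vi}$ is of the form $\langle m\rangle^{-\theta}\cos(mt)$ or $\langle m\rangle^{-\theta}\sin(mt)$. Summing the corresponding measures proves the lemma. ∎

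#### B.4.2 Main proof

*Step 1: encoding the data.* Let $\lambda\in W_1^s$ be positive. The distribution of $N$ is determined by the sub-probability densities of the first $n$ purchase dates, $n=1,\dots,C$. Given $\lambda$, and extended symmetrically to $[0,1]^n$, these densities are
$$f_n=\kappa_n\lambda^{\otimes n}e^{-Q_n},\qquad\kappa_n=\prod_{r<n}d_r,\qquad Q_n(t)=\int_0^{\max_it_i}\lambda(\sigma)\,d_{\#\{i:\,t_i<\sigma\}}\,d\sigma.$$
Consider the function of $z\in\{0,1\}^n$ equal to $d_{n-\sum_iz_i}$ if $z\ne0$, and to $0$ if $z=0$. Expand it as a multilinear polynomial and set $z_i=\mathbf 1\{\sigma\le t_i\}$. This yields
$$Q_n(t)=\sum_{\emptyset\ne U\subset\{1,\dots,n\}}c_{n,|U|}(d)\,K_{|U|}\lambda\big((t_i)_{i\in U}\big),$$
with coefficients linear in $d$. By inclusion–exclusion, $c_{C,C}(d)=a(d)$.

By Lemma B.1(i), $Q_n$ and hence $f_n$ belong to $W_n^s$ for $n<C$. For the same reason, $\tilde Q=Q_C-a(d)K_C\lambda$ belongs to $W_C^s$. Define
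$$F=\kappa_C\lambda^{\otimes C}e^{-\tilde Q}\in W_C^s,\qquad g=-a(d)\,\lambda\,e^{-a(d)K_1\lambda}\in W_1^s.$$
Since $g$ is the derivative of $e^{-a(d)K_1\lambda}$, we have $e^{-a(d)K_C\lambda}=1+K_Cg$. Therefore
$$f_C=F+F\cdot K_Cg=\big(F+R(F,g)\big)+K_C(gF^\Delta).\tag{12}$$
By Lemma B.1(ii), the vector
$$\Phi_d(\lambda)=\big(1,\ f_1,\dots,f_{C-1},\ F+R(F,g),\ gF^\Delta\big)$$
belongs to $X$. It is built from polynomials in $d$, bounded multilinear maps and exponentials in Banach algebras. It is thus Lipschitz in $(d,\lambda)$ on bounded sets. By (12) and Fubini's theorem, it suffices to find probability measures $\mu,\mu'$ as in the statement, with bounded support in $W_1$, such that
$$\int\Phi_d\,d\mu=\int\Phi_{d'}\,d\mu'.\tag{13}$$

*Step 2: signed mixtures generate $X$.* Take $\lambda=\delta x$ with $x\in\mathcal B$ and $\delta>0$ small. Then $Q_n$ for $n<C$, $\tilde Q$ and $g$ are $O(\delta)$ in norm, uniformly in $x$. For $1\le n\le C$, coordinate $n$ of $\Phi_d(\delta x)$ is therefore $\kappa_n\delta^n(x^{\otimes n}+O(\delta))$. The last coordinate is $-a(d)\kappa_C\delta^{C+1}(x^{C+1}+O(\delta))$. Because $a(d)\ne0$, there is an invertible rescaling $\Gamma_\delta$ of the coordinates such that
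$$\sup_{x\in\mathcal B}\|\Gamma_\delta\Phi_d(\delta x)-\Psi(x)\|\le c\delta.$$
Fix $\delta$ so that this bound is at most $1/(2c_0)$.

For $y\in X$, the measure given by Lemma B.2 satisfies $\|y-\int\Gamma_\delta\Phi_d(\delta x)\,d\nu(x)\|\le\|y\|/2$. Apply the lemma again to the residual, iterate, and sum the resulting geometric series. Undoing the rescaling, we obtain a constant $c_1$ such that
$$\text{every }y\in X\text{ equals }\int\Phi_d\,d\nu\text{ for a signed measure }\nu\text{ on }\delta\mathcal B\text{ with }|\nu|\le c_1\|y\|.\tag{14}$$

*Step 3: removing the negative weights.* Let $\mathcal K$ be the union of $\delta\mathcal B$ and a bounded set of positive paths in $\mathcal C^2[0,1]$ that carries $\mu_0$. It is bounded in $W_1$, so
$$\eta=c_1\sup_{\lambda\in\mathcal K}\|\Phi_{d'}(\lambda)-\Phi_d(\lambda)\|$$
tends to zero as $d'\to d$. Take $d'$ such that $\eta\le1/2$.

Set $\nu_0=\mu_0$. Given a positive measure $\nu_i$ on $\mathcal K$, (14) and the Jordan decomposition provide positive measures $\tau_{i+1},\nu_{i+1}$ on $\delta\mathcal B$ with
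$$\int(\Phi_{d'}-\Phi_d)\,d\nu_i=\int\Phi_d\,d\tau_{i+1}-\int\Phi_d\,d\nu_{i+1},\qquad|\tau_{i+1}|+|\nu_{i+1}|\le\eta|\nu_i|.$$
The masses decrease geometrically, so we may sum over $i\ge0$. The terms $\int\Phi_d\,d\nu_i$ with $i\ge1$ cancel, leaving
$$\int\Phi_{d'}\,d\Big(\mu_0+\sum_{i\ge1}\nu_i\Big)=\int\Phi_d\,d\Big(\mu_0+\sum_{i\ge1}\tau_i\Big).$$
Both measures are positive. Coordinate 0 shows that they have the same mass, which lies in $[1,1+2\eta]$. Dividing by this mass gives probability measures $\mu'$ and $\mu$ that satisfy (13). They are carried by $\mathcal K$, so they belong to $\mathcal L_\alpha$. They are within $4\eta$ of $\mu_0$ in total variation, which is less than $\epsilon$ when $d'$ is close to $d$. ∎

### B.5 Theorem A.1

The expansions (7) and (9) hold for every window. Since $w\le\|\lambda\|_\theta(2h)^\theta$, the ratios $A(h)/h^{k+1}$, $B_l(h)/h^{k+1}$, $U_l(h)/h^2$ and $V_l(h)/h^2$ differ from their limits by $O(h^\beta)$, uniformly in $t$.

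Sum the four statistics over markets and windows, and divide them by $Mh^k$, $Mh^k$, $Mh$ and $Mh$ respectively. Their expectations are within $O(h^\beta)$ of Riemann sums, over $t$, of these limits. The Riemann sums satisfy (1) and (2) exactly, because both identities are linear in the limits once (2) is multiplied by its denominator. The limits are continuous in $t$ by dominated convergence, since $N$ almost surely has no jump at a given date. Those of $B_l$, $U_l$ and $V_l$ are nonnegative, and positive at some $t$, so their Riemann sums converge to positive numbers.

A window contributes to a statistic only if it contains a change from $p$ to $p'$. Each market thus contributes at most one nonzero term, equal to $\pm1$, to each sum. By (7), this happens with probability $O(h^{k-1})$ for $A$, $O(h^k)$ for $B_l$, and $O(h)$ for $U_l$ and $V_l$. All four normalized sums therefore have variance $O(1/(Mh^{k+1}))$.

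The estimator is a smooth function of these sums near their limits. Hence
$$\hat\rho_l-\rho_l=O_P\big(h^\beta+(Mh^{k+1})^{-1/2}\big),$$
and the stated choice of $h$ balances the two terms. ∎
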